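# A sharp limit on the size of the vicinity in a kernel-based rule for spatially dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classifier of Younso (2017) labels a missing site from the features observed in its vicinity. Younso, Kanaya and Azhari (2020) established its strong consistency for a fixed vicinity. We determine how fast a cubic vicinity of $l$ sites may grow with the sample size $n$ when the kernel is Gaussian. The fields are stationary and finitely dependent, with features in $[0,1]^d$ and joint densities at most exponential in the number of sites. If $l\to\infty$ and $l=O(\sqrt{\log n})$, a bandwidth chosen by data splitting gives strong consistency. For $d\ge3$ and three classes this is optimal: for any other growth with $l=o(\log n)$, we construct a field on which the rule fails simultaneously for all bandwidths satisfying $nb^{ld}\ge1$. Moreover, however slowly the vicinity grows, no deterministic sequence of such bandwidths tending to zero is consistent for all these fields.

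**Keywords** Bayes rule, Kernel rule, Random field, Growing vicinity, Lower bound, Strong consistency

## 1. Introduction

When the features of a pixel are lost, its label has to be inferred from the pixels around it. [17] introduced a kernel rule for this task, and [18] proved it strongly consistent under the bandwidth condition of the independent case [7,8]. In both works the vicinity is fixed, so the information carried by more distant sites is never used. It is observed in [18, Section 5] that larger samples leave more freedom in the choice of the vicinity. We ask how far the consistency theorem extends in this direction.

Several neighboring questions have been studied. [13] proves the consistency of kernel resampling of textures with a fixed window. For time series, [14] and [11] treat infinitely many lags under smoothness or continuity conditions. [3] describes the fluctuations of kernel estimates in dimension proportional to the logarithm of the sample size. On the negative side, local rules can be inconsistent in infinite-dimensional and other metric spaces, see [1,5,6,9]. Those examples concern independent data in a fixed metric space, and they do not give a critical growth rate for the dimension. Here the covariates are overlapping finite windows of a single stationary field with bounded densities, and we find the critical rate exactly.

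Let $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$, $N\ge1$, be strictly stationary with values in $[0,1]^d\times\{0,\dots,M\}$. For $\mathbf n=(n_1,\dots,n_N)$, put $\mathcal I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$ and $\widehat{\mathbf n}=n_1\cdots n_N$. We write $\mathbf n\to\infty$ if $\min_kn_k\to\infty$. The index $\mathbf n$ may be restricted throughout to a given family, for instance cubes. The vicinity of the origin is

$$\nu_{\mathbf n}=\{\mathbf i:0<\|\mathbf i\|_\infty\le\rho_{\mathbf n}\},\qquad l=l_{\mathbf n}=\operatorname{card}(\nu_{\mathbf n}),\qquad D=ld,$$

where $\rho_{\mathbf n}\ge1$ is an integer. Let $X_{(\mathbf i)}=(X_{\mathbf i+\mathbf j})_{\mathbf j\in\nu_{\mathbf n}}\in[0,1]^D$, with law $\mu$. The pairs $(X_{(\mathbf i)},Y_{\mathbf i})$ are observed on a deterministic set $\mathcal J_{\mathbf n}\subset\mathcal I_{\mathbf n}$ of $m$ sites. The rule of [17,18] is

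$$g_{\mathbf n,b}(x)=\arg\max_{0\le c\le M}\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\mathbb 1_{\{Y_{\mathbf i}=c\}}K\Big(\frac{x-X_{(\mathbf i)}}b\Big).\tag{1.1}$$

Let $L_{\mathbf n}(b)$ be its error probability given the training data. As in the proof in [18], the test pair is an independent copy of $(X_{(\mathbf 0)},Y_{\mathbf 0})$. Let $L^*_{\mathbf n}$ be the Bayes risk given $X_{(\mathbf 0)}$, and $L^*$ the Bayes risk given $(X_{\mathbf i})_{\mathbf i\ne\mathbf 0}$. By martingale convergence, $L_{\mathbf n}^*\to L^*$ when $\rho_{\mathbf n}\to\infty$.

**Definition 1.1.** A bandwidth $b$ is *admissible* if $\widehat{\mathbf n}b^D\ge1$. With possibly random bandwidths $b_{\mathbf n}$, the rule is *weakly consistent* if $\mathbb EL_{\mathbf n}(b_{\mathbf n})\to L^*$, and *strongly consistent* if $L_{\mathbf n}(b_{\mathbf n})\to L^*$ with probability one.

The conditions of [18], $b_{\mathbf n}\to0$ and $\widehat{\mathbf n}b_{\mathbf n}^D\to\infty$, can be met exactly when $l=o(\log\widehat{\mathbf n})$. Under the hypotheses of Section 2, with $d\ge3$ and at least three classes, we show that the true limit for admissible bandwidths is $l=O(\sqrt{\log\widehat{\mathbf n}})$. Informally, there are about $(\log\widehat{\mathbf n})/l$ admissible dyadic scales below one. A field can mislead the rule at one scale by giving up a bounded amount of entropy per vicinity, and the density bound allows it to give up an amount of order $l$.

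## 2. Notation and general hypotheses

Distances between sites are measured in the supremum norm, and $|\cdot|$ is the Euclidean norm. In any dimension, $\varphi_b$ is the density of $\mathcal N(0,b^2I)$ and $Z$ is a standard normal vector independent of everything else.

**Assumption 1.** $K(u)=e^{-|u|^2/2}$, $\rho_{\mathbf n}\to\infty$, $l=o(\log\widehat{\mathbf n})$ and $\liminf m/\widehat{\mathbf n}>0$.

**Assumption 2.** There is $C_0$ such that, for every finite $E\subset\mathbb Z^N$, the vector $(X_{\mathbf i})_{\mathbf i\in E}$ has a density bounded by $C_0^{\operatorname{card}(E)}$.

**Assumption 3.** There is an integer $R$ such that the restrictions of the field to any two sets at distance greater than $R$ are independent.

The Gaussian kernel is the one used in the simulations of [18]. Assumption 2 implies the density hypothesis of [18] for every fixed vicinity. Assumption 3 is equivalent to the $\beta$-mixing hypothesis of [18], because the latter places no restriction on the sizes of the two sets. This observation is due to Bradley [4]: if two finite sets are dependent, unions of many remote translates of them have a $\beta$-coefficient close to one.

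Let $e_0,\dots,e_M$ be the canonical basis of $\mathbb R^{M+1}$, and write $(X,Y)=(X_{(\mathbf 0)},Y_{\mathbf 0})$. Define

$$p_b(x)=\mathbb E\varphi_b(x-X),\qquad \bar\eta_b(x)=\frac{\mathbb E[e_Y\varphi_b(x-X)]}{p_b(x)},\qquad \widehat\eta_b(x)=\frac{\sum_{\mathcal J_{\mathbf n}}e_{Y_{\mathbf i}}\varphi_b(x-X_{(\mathbf i)})}{\sum_{\mathcal J_{\mathbf n}}\varphi_b(x-X_{(\mathbf i)})}.$$

Thus (1.1) selects a largest component of $\widehat\eta_b$. The expected total weight $G_b(x)=m(2\pi b^2)^{D/2}p_b(x)$ increases with $b$.

We select the bandwidth by data splitting (see [7]). Take $\mathcal J',\mathcal J''\subset\mathcal J_{\mathbf n}$ at distance greater than $3\rho_{\mathbf n}$, each with at least $m/3$ sites. For large $\mathbf n$ they are obtained by removing a slab perpendicular to the longest side of $\mathcal I_{\mathbf n}$. Let $\widehat\eta'_b$ be computed from $\mathcal J'$ only. Then $\widehat b_{\mathbf n}$ minimizes

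$$\sum_{\mathbf i\in\mathcal J''}|e_{Y_{\mathbf i}}-\widehat\eta_b'(X_{(\mathbf i)})|^2\quad\text{over}\quad\mathcal B_{\mathbf n}=\{2^{-j}:j\ge1,\ 2^{jD}\le\widehat{\mathbf n}^{1/2}\}.\tag{2.1}$$

## 3. Preliminary lemmas

Assumptions 1–3 are in force in Lemmas 3.1–3.4. The first lemma follows the method of [12].

**Lemma 3.1.** *Let $S=\sum_{\mathbf i\in\mathcal J}h(X_{(\mathbf i)},Y_{\mathbf i})$ with $\mathcal J$ finite and $0\le h\le1$, and let $\chi=(2\rho_{\mathbf n}+R+1)^N=O(l)$. For $0<\delta\le1$ and $A>0$,*

$$\mathbb P\{|S-\mathbb ES|>\delta(\mathbb ES+A)\}\le2\exp\{-\delta^2(\mathbb ES+A)/(3\chi)\}.$$

*Proof.* In each of the $\chi$ residue classes modulo $2\rho_{\mathbf n}+R+1$, the summands are independent. Hölder's inequality gives

$$\log\mathbb Ee^{\theta(S-\mathbb ES)}\le\chi^{-1}(e^{\chi\theta}-1-\chi\theta)\,\mathbb ES,\qquad\theta\in\mathbb R.$$

Hence a deviation $u$ has probability at most $2\exp\{-u^2/(\chi(2\mathbb ES+2u/3))\}$. □

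**Lemma 3.2.** *For every $\epsilon>0$ there is $c>0$ such that, for all $\mathbf n$, $x$ and $A>0$,*

$$\mathbb P\{|\widehat\eta_b(x)-\bar\eta_b(x)|>\epsilon\text{ for some }b\text{ with }G_b(x)\ge A\}\le c^{-1}l\,e^{-cA/l}.$$

*Proof.* Fix a class. Let $S(u)$ count the training vectors of this class within distance $u$ of $x$. Its mean is continuous in $u$. Apply Lemma 3.1 at $u=\infty$ and at radii where the mean equals $0,1,2,\dots$. By monotonicity, outside an event of probability $10\chi\delta^{-2}e^{-\delta^2A/(3\chi)}$,

$$|S(u)-\mathbb ES(u)|\le\delta(\mathbb ES(u)+A)+2\quad\text{for all }u.$$

The function $K(\cdot/b)$ is a probability mixture of indicators of centered balls. So the corresponding sum in (1.1) is within $3\delta G_b(x)$ of its mean whenever $G_b(x)\ge A\ge2/\delta$. Take a union over the classes and choose $\delta$ small. For $A<2/\delta$ the bound is trivial if $c$ is small. □

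**Lemma 3.3.** *(a) Let $\xi=X+bZ/\sqrt2$. For every probability density $h$, every function $a\ge0$ and every $\delta>0$,*

$$\mathbb P\{p_b(X)<\delta a(X)/2\}\le2\delta+2\mathbb P\{h(\xi)<a(X)\}.$$

*(b) If $b=b_{\mathbf n}\to0$ is deterministic, then $\mathbb P\{G_b(X)\ge2^D\widehat{\mathbf n}b^D\}\to1$.*

*Proof.* (a) The density of $\xi$ is $p'=p_{b/\sqrt2}$, and $p_b(X)=\mathbb E[p'(\xi)\mid X]$. On the event considered, $\mathbb P\{p'(\xi)<\delta a(X)\mid X\}\ge1/2$ by Markov's inequality. It remains to note that $\mathbb P\{p'(\xi)<\delta h(\xi)\}\le\delta$.

(b) Apply (a) with $\delta=1/D$,

$$h(y)=(1+2\sqrt b)^{-D}\exp\Big\{-b^{-1/2}\sum_j\operatorname{dist}(y_j,[0,1])\Big\},\qquad a=(1+2\sqrt b)^{-D}e^{-D\sqrt b}.$$

We have $h(\xi)\ge a$ when $\sum_j|Z_j|\le D$. Thus $p_b(X)\ge e^{-o(D)}$ with probability tending to one. This suffices since $\sqrt{2\pi}>2$. □

Let $H_j(E)$ be the relative entropy, with respect to the uniform law, of the first $j$ binary digits of all coordinates of $(X_{\mathbf i})_{\mathbf i\in E}$.

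**Lemma 3.4.** *If $j_{\mathbf n}\to\infty$, then $\sup_jH_j(\nu_{\mathbf n})-H_{j_{\mathbf n}}(\nu_{\mathbf n})=o(l)$.*

*Proof.* The quantity $H_j(E)$ is nonnegative, increasing in $j$, translation invariant and superadditive over disjoint sets. Let $H$ be the supremum of $H_j(E)/\operatorname{card}(E)$ over all $j$ and all cubes $E$. Then $H\le\log C_0$ and $H_j(\nu_{\mathbf n})\le(l+1)H$. Choose $j_0$ and a cube $E_0$ attaining $H$ within $\delta$. Disjoint translates of $E_0$ inside $\nu_{\mathbf n}$ cover all but $o(l)$ of its sites. So $H_j(\nu_{\mathbf n})\ge(H-\delta)l-o(l)$ for $j\ge j_0$. □

The last lemma provides two laws such that, after Gaussian smoothing, the second is much heavier than the first at a fixed proportion of the points drawn from the first. The proof uses random colouring, as in [16], and the assignment of a point to the first ball that covers it, as in [2].

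**Lemma 3.5.** *Let $\gamma$ be a sufficiently large integer, $\Delta=2^{8\gamma}$, $q=\Delta^{21}$, $\Gamma=\Delta^{15}$ and $\mathbb T=\mathbb R^\Delta/q\mathbb Z^\Delta$. There are probability densities $\pi_0,\pi_1$ on $\mathbb T\times\{1,\dots,\Gamma\}$ and a set $\mathcal G$ of $\pi_0$-probability at least $1/4$ with the following properties.*

*(i) The first marginal of $\pi_0$ is uniform, and $\pi_0\ge q^{-\Delta}/(2\Gamma)$.*

*(ii) For all $(u,a)\in\mathcal G$ and all $\beta\in[\Delta^{11},2^\gamma\Delta^{11}]$,*

$$\int_{|y|\le\Delta\beta}\varphi_\beta(y)\pi_1(u-y,a)\,dy\ge\Delta^{12}\int_{\mathbb R^\Delta}\varphi_\beta(y)\pi_0(u-y,a)\,dy.\tag{3.1}$$

*Proof.* Put $\sigma=2^{3\gamma}\Delta^{11}$, so that $v=\beta^2/\sigma^2\in[\Delta^{-3/4},\Delta^{-1/2}]$. Let $B$ be the centered ball of radius $\sigma\sqrt\Delta\le q/4$, and $M'=\lceil q^\Delta/\operatorname{vol}B\rceil$. Take centers $c_1,\dots,c_{M'}\in\mathbb T$ and colours $a_1,\dots,a_{M'}$, to be fixed below. Say that $u$ is covered if it lies in some $c_i+B$, and let $i(u)$ be the least such $i$.

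Under $\pi_0$, the point $u$ is uniform and a fair coin is tossed. If $u$ is covered and the coin shows heads, the colour is $a_{i(u)}$. Otherwise the colour is uniform. This gives (i). Under $\pi_1$, the pair is $(c_i+\sigma Z,a_i)$ with $i$ uniform.

*The left side of (3.1).* Let $u=c_i+w$ with $w\in B$, and let $a=a_i$. The probability density proportional to $\varphi_\beta(y)\varphi_\sigma(w-y)$ has second moment at most $2\Delta\beta^2$. It therefore gives mass at least $1/2$ to $\{|y|\le\Delta\beta\}$, and the left side is at least $\varphi_{\sigma\sqrt{1+v}}(w)/(2M')$. Since $\log(1+v)+(1+v)^{-1}-1\le v^2/2$,

$$\varphi_{\sigma\sqrt{1+v}}(w)\ge e^{-1/4}(2\pi e\sigma^2)^{-\Delta/2}.$$

By Stirling's formula, $\operatorname{vol}B\sim(2\pi e\sigma^2)^{\Delta/2}/\sqrt{\pi\Delta}$. So the left side is at least $cq^{-\Delta}\Delta^{-1/2}$ for an absolute constant $c>0$.

*The right side of (3.1).* Let $W$ be uniform on $B$. Then $W-\beta Z\notin B+q\mathbb Z^\Delta$ as soon as

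$$|W|^2>\Delta\sigma^2-\Delta\beta^2/4,\qquad2\beta\langle W,Z\rangle\le\Delta\beta^2/4,\qquad|Z|^2\ge\Delta/2,\qquad\beta|Z|<q/2.$$

These conditions fail with probabilities at most $e^{-\Delta v/8}$, $e^{-\Delta v/128}$, $e^{-\Delta/16}$ and $e^{-\Delta}$. Hence, for large $\gamma$,

$$\mathbb P\{W-\beta Z\in B+q\mathbb Z^\Delta\}\le1/\Gamma.\tag{3.2}$$

Choose at most $\Delta^2$ values $\beta'$ in the range of (ii) so that each $\beta$ satisfies $\beta\le\beta'\le(1+1/\Delta)\beta$ for one of them. For that value, $\varphi_\beta\le e\varphi_{\beta'}$. Put

$$\psi(u)=\sum_{\beta'}\mathbb P\{u-\beta'Z\in B+q\mathbb Z^\Delta\},\qquad\Phi(u)=\sum_{i,i'}\mathbb 1_{\{u\in c_i+B,\ a_{i'}=a_i\}}\psi(u-c_{i'}).$$

If $u$ is covered and $a=a_{i(u)}$, the integral on the right of (3.1) is at most $q^{-\Delta}(\Gamma^{-1}+e\Phi(u))$.

Now draw $u$, the centers and the colours independently and uniformly. By (3.2), the terms with $i=i'$ contribute at most $2\Delta^2/\Gamma$ to $\mathbb E\Phi(u)$. The other terms contribute at most $4\Delta^2/\Gamma$. Also, $u$ is covered with probability at least $1-e^{-1}>0.6$. By Markov's inequality and Fubini's theorem, we can fix the centers and colours so that at least half of the points $u$ are covered and satisfy $\Phi(u)\le60\Delta^{-13}$. Let $\mathcal G$ consist of the corresponding pairs $(u,a_{i(u)})$. On $\mathcal G$ the ratio of the two integrals is at least a constant times $\Delta^{25/2}$, which proves (ii). □

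## 4. Main results

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold and $l=O(\sqrt{\log\widehat{\mathbf n}})$. Then, for the bandwidth (2.1),*

$$L_{\mathbf n}(\widehat b_{\mathbf n})\to L^*\text{ as }\mathbf n\to\infty\text{ with probability one.}$$

Our principal result is the matching lower bound.

**Theorem 4.2.** *Suppose that Assumption 1 holds, $d\ge3$ and $\limsup l/\sqrt{\log\widehat{\mathbf n}}=\infty$. For every $\epsilon>0$ there is a field with three classes, satisfying Assumptions 2 and 3, such that $L^*_{\mathbf n}\le\epsilon$ for all $\mathbf n$ and*

$$\limsup_{\mathbf n\to\infty}\ \inf_{b:\ \widehat{\mathbf n}b^D\ge1}L_{\mathbf n}(b)\ge2^{-N-7}\quad\text{with probability one.}$$

The next theorem shows that the bandwidth in Theorem 4.1 cannot be replaced by a sequence prescribed in advance, as in [18].

**Theorem 4.3.** *Suppose that Assumption 1 holds and $d\ge1$. Let $b_{\mathbf n}\to0$ be deterministic and admissible. For every $\epsilon>0$ there is a field with two classes, satisfying Assumptions 2 and 3, such that $L^*_{\mathbf n}\le\epsilon$ for all $\mathbf n$ and*

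$$\limsup_{\mathbf n\to\infty}L_{\mathbf n}(b_{\mathbf n})\ge2^{-N-7}\quad\text{with probability one.}$$

**Remark 4.1.** Both lower bounds hold as lower limits along a deterministic subsequence, so for $\epsilon<2^{-N-7}$ weak consistency fails too. Thus, under Assumption 1 with $d\ge3$ and $M\ge2$, the following are equivalent:

- for every field satisfying Assumptions 2 and 3, some choice of admissible bandwidths makes (1.1) weakly consistent;
- one data-driven choice of admissible bandwidths makes it strongly consistent for all these fields;
- $l=O(\sqrt{\log\widehat{\mathbf n}})$.

**Remark 4.2.** In the examples, each $X_{\mathbf i}$ is uniform on $[0,1]^d$ and the range of dependence depends only on $N$. The hypotheses of [18] hold for every fixed vicinity. The failure comes from the bias, since it is already present in $\bar\eta_b$. It is also specific to the rule: a histogram rule is strongly consistent in the whole range $l=o(\log\widehat{\mathbf n})$ (Remark 7.1).

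**Remark 4.3.** We make no claim about other kernels, inadmissible bandwidths, or the validity of Theorem 4.2 for $d\le2$.

## 5. Construction of the random fields

As in the example of Preiss [15] (see [6]), a rare class will outweigh the common class near a typical point. Here this must happen at many scales in a stationary, finitely dependent field. We place the laws of Lemma 3.5 in the fine digits of large cubes, and record their colours in parity checks on coarser digits. The checks are invisible unless one observes a set spanning the cube, which gives finite dependence. They are written twice, so they survive the loss of one site. A rare flag replaces $\pi_0$ by $\pi_1$, and the missing site is the only place where the flag can appear without being penalized by the kernel.

### 5.1 Levels

Identify each coordinate of $X_{\mathbf i}$ with its binary digits, at depths $1,2,\dots$. Let $\mathbb P_0$ be the law under which all digits are independent and fair. For an integer $k$, put

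$$T=T_k=2^k,\qquad\gamma=\lfloor k/16\rfloor,\qquad S=\lceil T/\gamma\rceil,$$

and take $\Delta=\Delta_k$, $q$ and $\Gamma$ from Lemma 3.5. Note that $\sqrt T/256<\Delta\le\sqrt T$.

A *scheme* is a set of levels $k\ge k_0$, each with integers $r=r_k$, $t=t_k$ and a coordinate $\iota_k\le d$. At every site, level $k$ owns two sets of digits:

- its *register*, the digits of coordinate $1$ with depth in $(T/4,T/2]$;
- its *zone*, the digits of coordinate $\iota_k$ with depth in $(t-T/4,t+5T/4]$.

We require:

**(S1)** $t_k\ge T_k$, $\ T_k\le r_k^N\le2^NT_k^2$ and $\sum_kT_k/r_k^N<\infty$;

**(S2)** all registers and zones are pairwise disjoint;

**(S3)** no level $k'>k+2$ owns a digit of depth at most $t_k+T_k$.

The integer $k_0$ is large in terms of $N$ and $d$. In particular, at every level,

$$(4r+1)^N\le\Delta^5,\qquad S\le\Delta^3,\qquad q^\Delta(2\Gamma)^S\le2^{128T}.\tag{5.1}$$

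The last inequality says that $168\gamma\Delta+(120\gamma+1)S\le128T$.

Fix a level and put $\Lambda=(2r+1)^N$. In the register, reserve $\lceil\log_2\Lambda\rceil$ mark digits, $48\gamma$ flag digits, and $2^N$ *lanes* of $T'=T/2^{N+3}$ digits each, indexed by $\{0,1\}^N$. A site is *marked* if its mark digits vanish, and *flagged* if its flag digits vanish. Under $\mathbb P_0$ these events have probabilities $\alpha\in(1/(2\Lambda),1/\Lambda]$ and $\Delta^{-6}$.

Let $C_{\mathbf z}=\{\mathbf i:\|\mathbf i-\mathbf z\|_\infty\le r\}$. Its *core* is $\{\mathbf i:\|\mathbf i-\mathbf z\|_\infty\le r/2\}$. Call $\mathbf z$, and its cube, *active* if $\mathbf z$ is the unique marked site of $C_{\mathbf z}$. At a site $\mathbf i\in C_{\mathbf z}$, the center $\mathbf z$ uses the lane $(\mathbb 1_{\{i_j\ge z_j\}})_{j\le N}$. Two active sites are at distance greater than $r$. Hence their cores are disjoint, and they never use the same lane at the same site. In particular, each site belongs to at most $2^N$ active cubes of the level.

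Put $A=2^{N+10}$. Divide $C_{\mathbf z}$ into $2A$ *combs* according to $i_1-z_1$ modulo $2A$. In each comb, add the lanes used by $\mathbf z$, digit by digit modulo $2$. Concatenating the first $A$ sums gives a word $\Sigma'$, and the last $A$ give a word $\Sigma''$. Both have length $AT'=128T$.

### 5.2 Bands

Fix in the core, in a translation invariant way, $168$ disjoint sets of $\Delta$ sites, called *tracks*. One of them contains $\mathbf z$. For $0\le s<S$, put $j_s=t+(s-79)\gamma$. *Band* $s$ consists of the digits of coordinate $\iota_k$ with depth in $(j_s,j_s+168\gamma]$, at the sites of track $s$ modulo $168$. The bands are disjoint and lie in the zone. Since $q=2^{168\gamma}$, band $s$ is read as a vector $V_s\in\{0,\dots,q-1\}^\Delta$. Write $V=(V_s)_{s<S}$.

We define two joint laws for $V$ and a word $\Sigma$ of length $128T$. In the *ordinary* law, a key $\kappa$ is uniform on $\{0,\dots,q-1\}^\Delta$, and independent pairs $(U_s,a_s)$ have density $\pi_0$. Set

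$$V_s=\lfloor U_s\rfloor+\kappa\pmod q,\qquad\Sigma=(\kappa,a_0,\dots,a_{S-1}),$$

where $\Sigma$ is completed with zeros, as (5.1) permits. The *flagged* law is the same, except that one uniformly chosen pair has density $\pi_1$.

Under both laws $V$ is uniform. Indeed, the key makes the exceptional band uniform, and the other bands are uniform and independent of the key and of that band. Let $\Pi_0(V,\Sigma)$ and $\Pi_1(V,\Sigma)$ be the two conditional probabilities of $\Sigma$ given $V$. With $\bar\pi_\omega(v,a)=q^\Delta\int_{v+[0,1)^\Delta}\pi_\omega(y,a)\,dy$, we have for every $s$

$$\Pi_0=q^{-\Delta}\prod_{s'}\bar\pi_0(V_{s'}-\kappa,a_{s'})\ge2^{-128T},\qquad\frac{\Pi_1}{\Pi_0}\ge\frac1S\,\frac{\bar\pi_1(V_s-\kappa,a_s)}{\bar\pi_0(V_s-\kappa,a_s)}.\tag{5.2}$$

### 5.3 The law of the features

Put $F_{k,\mathbf z}=1$ if $\mathbf z$ is not active. Otherwise put

$$F_{k,\mathbf z}=\tfrac12+\tfrac12\,2^{256T}\,\mathbb 1_{\{\Sigma'=\Sigma''\}}\Pi_\omega(V,\Sigma'),\tag{5.3}$$

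where $\omega=1$ if the core contains a flagged site and $\omega=0$ if not. Thus $1/2\le F_{k,\mathbf z}\le2^{256T}$.

For finite $E$, let $\mathcal Z(E)$ be the set of pairs $(k,\mathbf z)$ such that $E$ contains a whole comb of the level-$k$ cube $C_{\mathbf z}$. This set is finite, because a comb has at least $\Lambda/(4A)$ sites. Define

$$d\mathbb P_E=\prod_{(k,\mathbf z)\in\mathcal Z(E)}F_{k,\mathbf z}\,d\mathbb P_0.$$

**Proposition 5.1.** *The restrictions of the measures $\mathbb P_E$ to the sites of $E$ are the marginals of a stationary field $(X_{\mathbf i})$. It has uniform one-site marginals and satisfies Assumption 2. Its restrictions to sets at distance greater than $4A$ are independent.*

*Proof.* Suppose that $\mathbf z$ is active, and pick one site in each of its combs. If we integrate over the lanes used by $\mathbf z$ at these sites, $\Sigma'$ and $\Sigma''$ become independent and uniform. So $F_{k,\mathbf z}$ integrates to one, and no other factor depends on these digits.

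It follows that $\mathbb P_E$ is a probability. It also follows that a factor outside $\mathcal Z(E)$ can be inserted without changing the marginal on $E$, since the chosen sites may then be taken outside $E$. The marginals are therefore consistent. They are translation invariant, and uniform when $E$ is a single site.

Each comb is connected by steps of length at most $2A$, and every site of its cube is within distance $2A$ of it. If $\operatorname{dist}(E,E')>4A$, then $\mathcal Z(E\cup E')=\mathcal Z(E)\cup\mathcal Z(E')$, and the two products depend on disjoint sets of sites. This gives independence.

Finally, at most $2^N\cdot4A\operatorname{card}(E)/\Lambda$ active cubes of level $k$ have a comb inside $E$. So the logarithm of the density is at most $2^{N+10}A\operatorname{card}(E)\sum_kT_k/r_k^N$, and (S1) gives Assumption 2. □

We always set $Y_{\mathbf i}=1$ if and only if $\mathbf i$ is flagged at some level. Given $\epsilon>0$, we take $k_0$ so large that

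$$\mathbb P\{Y_{\mathbf 0}=1\}\le\sum_{k\ge k_0}\Delta_k^{-6}\le\epsilon.\tag{5.4}$$

## 6. Behavior of the kernel rule on these fields

Let $E=\nu_{\mathbf n}\cup\{\mathbf 0\}$. For $x\in[0,1]^D$, define a probability on configurations $x'$ by

$$Q_x(dx')\propto\exp\Big\{-\frac1{2b^2}\sum_{\mathbf i\in\nu_{\mathbf n}}|x_{\mathbf i}-x'_{\mathbf i}|^2\Big\}\,\mathbb P_E(dx').\tag{6.1}$$

The component $\bar\eta_{b,c}(x)$ is the $Q_x$-probability that the origin has label $c$. The exponential in (6.1) does not involve $x'_{\mathbf 0}$.

**Proposition 6.1.** *Let $k_0$ be large enough in terms of $N$ and $d$. For every level $k$ of any scheme, if $\rho_{\mathbf n}\ge2r_k$ and $2^{-t_k-T_k}\le b\le2^{-t_k}$, then*

$$\mu\{x:\bar\eta_{b,1}(x)\ge3/4\}\ge2^{-N-6}.$$

*Proof.* Marks, flags and cubes refer to level $k$. The terms $o(1)$ tend to zero as $k\to\infty$, uniformly in everything except $N$ and $d$. Choose $s<S$ with $2^{-t-(s+1)\gamma}\le b\le2^{-t-s\gamma}$. Then

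$$\beta:=2^{j_s}qb\in[\Delta^{11},2^\gamma\Delta^{11}],\qquad2^{j_s}b\le\Delta^{-9}.$$

*Step 1: a set of test configurations.* Draw a configuration $x$ from $\mathbb P_E$ and consider three conditions.

(a) The origin lies in the core of an active site $\mathbf z$, outside its tracks, and this core has no flagged site.

(b) For this $\mathbf z$, we have $\Sigma'=\Sigma''=(\kappa,a_0,\dots,a_{S-1})$, and $V_s=\lfloor U\rfloor+\kappa$ modulo $q$ for some $U$ with $(U,a_s)\in\mathcal G$.

(c) For $\|\mathbf i\|_\infty\le2r$, every coordinate of $x_{\mathbf i}$ is at distance greater than $\Delta^3b$ from $2^{-j_s}\mathbb Z$.

Integrating over the lanes shows that marks and flags have the same law as under $\mathbb P_0$. The events in (a) are disjoint for distinct $\mathbf z$, so (a) has probability at least

$$(r^N-168\Delta)\,\alpha(1-\alpha)^{\Lambda-1}(1-\Delta^{-6})^\Lambda\ge2^{-N}/(2e)-o(1).$$

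Given the marks and flags, the bands and lanes of $\mathbf z$ have density (5.3). On (a), this is an equal mixture of the uniform law and a law under which $\Sigma'=\Sigma''$ and $(V,\Sigma')$ is ordinary. Hence (b) has conditional probability at least $1/8$. By (5.1), condition (c) fails with probability at most $2d\Delta^5\Delta^3\Delta^{-9}=o(1)$.

The three conditions thus hold with probability at least $2^{-N}/(16e)-o(1)\ge2^{-N-6}$. Fix such an $x$. It remains to show that the origin is flagged with $Q_x$-probability $1-o(1)$.

*Step 2: the coarse digits of $x'$ agree with those of $x$.* Fix $\mathbf i\in C_{\mathbf z}\setminus\{\mathbf 0\}$. Condition on all digits of $x'$ except those at $\mathbf i$ of depth at most $t+T$. By (S3), changing the latter changes the density of $\mathbb P_E$ by a factor at most

$$\prod_{k'\le k+2}2^{(256T_{k'}+1)2^N}\le e^{\Delta^3}.$$

The possible values of $x'_{\mathbf i}$ form a grid in $[0,1]^d$ of mesh $h=2^{-t-T}\le b$. In one coordinate, the Gaussian weights on this grid sum to at least $cb/h$. Those at distance greater than $\Delta^3b$ from the corresponding coordinate of $x_{\mathbf i}$ sum to at most $C(b/h)e^{-\Delta^6/2}$. Here $c$ and $C$ are absolute constants. Therefore

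$$Q_x\{\|x'_{\mathbf i}-x_{\mathbf i}\|_\infty>\Delta^3b\}\le(Cd/c)\,e^{\Delta^3-\Delta^6/2}.$$

Let $\mathcal E$ be the event that $x'$ and $x$ have the same digits down to depth $j_s$ on $C_{\mathbf z}\setminus\{\mathbf 0\}$. By (c) and a union bound, $Q_x(\mathcal E)=1-o(1)$. These digits include the registers of level $k$, since $j_s\ge T/2$.

*Step 3: the origin is not marked.* On $\mathcal E$, the site $\mathbf z\ne\mathbf 0$ is marked. If the origin is also marked, no cube containing it is active, and all the factors of these cubes equal one. For any other value of its mark digits, the product of these factors is at least $2^{-2^N}$. Nothing else in (6.1) depends on these digits. Thus

$$Q_x(\mathcal E\cap\{\mathbf 0\text{ is marked}\})\le2^{2^N}\alpha/(1-\alpha)=o(1).$$

On the rest of $\mathcal E$, the site $\mathbf z$ is active in $x'$.

*Step 4: the origin is flagged.* On this remaining event, condition on all digits except band $s$ of $\mathbf z$, the flag digits of the origin, and the lane used by $\mathbf z$ at the origin. Among the factors, only $F_{k,\mathbf z}$ depends on these digits. Moreover, $\omega$ is now the indicator that the origin is flagged.

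All comb sums but one agree with those of $x$. Hence $\Sigma'=\Sigma''$ for exactly one value of the free lane, and then both words equal the word $\Sigma$ of $x$. Averaging over this lane turns $F_{k,\mathbf z}$ into

$$\tfrac12+\tfrac12\,2^{256T-T'}\Pi_\omega(V',\Sigma),$$

where $V'$ denotes the bands of $x'$. By (5.2), this is at most $2^{256T-T'}\Pi_0(V',\Sigma)$ when $\omega=0$. Using (5.2) again, the conditional odds of a flag are at least

$$\frac{\Delta^{-6}}{2S}\cdot\frac{\sum_vw(v)\bar\pi_1(v-\kappa,a_s)}{\sum_vw(v)\bar\pi_0(v-\kappa,a_s)},\qquad w(v)=\exp\Big\{-\frac{|V_s-v+\theta|^2}{2\beta^2}\Big\}.\tag{6.2}$$

Here $v$ ranges over $\{0,\dots,q-1\}^\Delta$, and $\theta\in[-1,1]^\Delta$ is fixed by the deeper digits of $x$ and $x'$.

Put $\tilde x=V_s+U-\lfloor U\rfloor$, so that $\tilde x=U+\kappa$ modulo $q$. For $y\in v+[0,1)^\Delta$, the numbers $|V_s-v+\theta|^2$ and $|\tilde x-y|^2$ differ by at most $4\Delta q\le4\beta^2$. Up to a common constant, each sum in (6.2) is therefore within a factor $e^2$ of

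$$\int_{[0,q)^\Delta}\varphi_\beta(\tilde x-y)\pi_\omega(y-\kappa,a_s)\,dy.$$

By (c), the ball of center $\tilde x$ and radius $\Delta\beta$ lies in $[0,q)^\Delta$. So (3.1) bounds the ratio of the sums from below by $e^{-4}\Delta^{12}$. Since $S\le\Delta^3$, the odds are at least $\Delta^3/(2e^4)$, which tends to infinity. □

## 7. Proofs of Theorems 4.1–4.3

### 7.1 Proof of Theorem 4.1

Consider the partition of $[0,1]^D$ into dyadic cells of side $2^{-j}$. On each cell, let $f^{(j)}$ be the average density of $X$ and $\eta^{(j)}$ the conditional mean of $e_Y$. Then $H_j(\nu_{\mathbf n})=\mathbb E\log f^{(j)}(X)$. Put $\eta_\infty=\mathbb E[e_Y\mid X_{\mathbf i},\mathbf i\ne\mathbf 0]$. If $j_{\mathbf n}\to\infty$, then

$$\mathbb E|\eta^{(j_{\mathbf n})}(X)-\eta_\infty|^2\to0.\tag{7.1}$$

Indeed, $\eta_\infty$ is an $L_2$-limit of functions of finitely many digits outside the origin, and $\eta^{(j_{\mathbf n})}(X)$ is its projection on a space that eventually contains each of these functions.

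*Step 1: choice of a scale.* Since $l=O(\sqrt{\log\widehat{\mathbf n}})$, there is $c\in(0,1/2]$ such that $\tau=\lfloor cD\rfloor$ satisfies $2^{\tau D}\le\widehat{\mathbf n}^{1/2}$ for large $\mathbf n$. Let $w=\lceil3\log_2D\rceil$. The interval $[\tau/2,\tau]$ contains at least $c'D/\log D$ non-overlapping intervals $[j-w,j+w]$, for some $c'>0$.

The increments of $H_j(\nu_{\mathbf n})$ over these intervals sum to $o(D)$, by Lemma 3.4. The mean squared increments of the martingale $\eta^{(j)}(X)$ sum to at most one. So for one of the intervals, writing $f_\pm=f^{(j\pm w)}$ and $\eta_\pm=\eta^{(j\pm w)}$,

$$\mathbb E\log\frac{f_+(X)}{f_-(X)}=o(\log D),\qquad\mathbb E|\eta_+(X)-\eta_-(X)|=O(D^{-2/5}).\tag{7.2}$$

Put $b=2^{-j}\in\mathcal B_{\mathbf n}$. We show that

$$\mathbb E|\bar\eta_b(X)-\eta_\infty|^2\to0.\tag{7.3}$$

*Step 2: the denominator.* Call the cells of side $2^wb$ coarse and those of side $2^{-w}b$ fine. Each of the following statements holds with probability tending to one.

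- $X$ is at distance greater than $Db$ from the boundary of its coarse cell. The contrary event has probability at most $2C_0D^22^{-w}$.
- $f_+(X)\ge1/D$, because the unit cube has volume one.
- $f_+(X)\le D^{1/10}f_-(X)$. This follows from (7.2) and Markov's inequality, since the negative part of the logarithm has mean at most $\mathbb E[f_-(X)/f_+(X)]\le1$.
- $p_b(X)\ge D^{-1/10}f_-(X)/2$. This is Lemma 3.3(a) with $h=a=f_-$, since $\xi$ and $X$ share a coarse cell with probability tending to one.

Together they give

$$p_b(X)\ge\tfrac12D^{-1/5}f_+(X)\ge\tfrac12D^{-6/5}.\tag{7.4}$$

*Step 3: the numerator.* Let $\zeta=(2/e)^{D^2/2}$. As $j\le D/2$, we have $\varphi_b(u)\le\zeta$ for $|u|>Db$. A fine cell has diameter at most $bD^{-5/2}$. Considering separately $|u|\le Db$ and $|u|>Db$, we get for large $D$

$$\varphi_b(u)\le(1+1/D)\varphi_b(u')+\zeta\quad\text{whenever }|u-u'|\le bD^{-5/2}.\tag{7.5}$$

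Decompose $p_b(x)(\bar\eta_b(x)-\eta_-(x))$ as

$$\mathbb E[\varphi_b(x-X)(e_Y-\eta_+(X))]+\mathbb E[\varphi_b(x-X)(\eta_+(X)-\eta_-(X))]+\mathbb E[\varphi_b(x-X)(\eta_-(X)-\eta_-(x))].$$

The variable $e_Y-\eta_+(X)$ is centered on each fine cell. By (7.5), the first term has norm at most $2(p_b(x)/D+\zeta)$. The third has norm at most $2\zeta$ if $x$ is at distance greater than $Db$ from the boundary of its coarse cell. The second has norm at most

$$\Psi(x)=\mathbb E[\varphi_b(x-X)|\eta_+(X)-\eta_-(X)|].$$

Let $\bar\Psi$ be the Lebesgue average of $\Psi$ on fine cells. Then $\Psi\le2\bar\Psi+2\zeta$ by (7.5), and

$$\mathbb E[\bar\Psi(X)/f_+(X)]\le\int\Psi=O(D^{-2/5}).$$

So $\bar\Psi(X)\le D^{-3/10}f_+(X)$ with probability tending to one. Dividing by (7.4) shows that $\bar\eta_b(X)-\eta_-(X)\to0$ in probability. With (7.1), this proves (7.3).

*Step 4: estimation and selection.* By Lemma 3.3(b) at the bandwidth $\widehat{\mathbf n}^{-1/(2D)}$, we have $G_{b'}(x)\ge\widehat{\mathbf n}^{1/2}$ for all $b'\in\mathcal B_{\mathbf n}$, outside a deterministic set of $\mu$-measure $o(1)$. With $A=\widehat{\mathbf n}^{1/2}$, the bound of Lemma 3.2 is eventually smaller than $\widehat{\mathbf n}^{-2}$, which is summable over all multi-indices. Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma give

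$$\max_{b'\in\mathcal B_{\mathbf n}}\int|\widehat\eta_{b'}-\bar\eta_{b'}|^2d\mu\to0\quad\text{with probability one.}\tag{7.6}$$

The same holds for $\widehat\eta'_{b'}$.

For large $\mathbf n$, the data indexed by $\mathcal J'$ and $\mathcal J''$ are independent. Apply Lemma 3.1 conditionally on the former, with $A=\operatorname{card}(\mathcal J'')$, to half of each of the $O(\log\widehat{\mathbf n})$ criteria in (2.1). With probability one, the criteria divided by $\operatorname{card}(\mathcal J'')$ differ uniformly by $o(1)$ from

$$\mathbb E|e_Y-\eta_\infty|^2+\|\widehat\eta'_{b'}(X)-\eta_\infty\|_2^2,$$

where the norm is taken over an independent test field. By (7.3) and (7.6), it follows that $\|\widehat\eta_{\widehat b_{\mathbf n}}(X)-\eta_\infty\|_2\to0$ with probability one. The usual plug-in inequality bounds $L_{\mathbf n}(\widehat b_{\mathbf n})-L^*$ by twice this norm. □

**Remark 7.1.** Under Assumptions 1–3 alone, take the majority vote in the dyadic cell of depth $j_{\mathbf n}=\lfloor\log_2\widehat{\mathbf n}/(2D)\rfloor\to\infty$. There are at most $\widehat{\mathbf n}^{1/2}$ cells, so those of mass below $\widehat{\mathbf n}^{-2/3}$ have total mass at most $\widehat{\mathbf n}^{-1/6}$. On the others, Lemma 3.1 with $A=\widehat{\mathbf n}^{1/4}$ and a union bound show that the class frequencies approach $\eta^{(j_{\mathbf n})}$ uniformly, with probability one. By (7.1), this rule is strongly consistent.

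### 7.2 Proof of Theorem 4.2

We may assume $\epsilon\le2^{-N-7}$. Choose $\mathbf n_p\to\infty$, $p\ge1$, such that $l_p=l_{\mathbf n_p}$ satisfies $l_p^2\ge4^p\log_2\widehat{\mathbf n}_p$.

*The field.* Use all levels $k\ge k_0$, with $t_k=T_k$, and with $\iota_k=2$ or $3$ according to the parity of $k$. The zones occupy the depths $(3T_k/4,9T_k/4]$, so (S2) and (S3) hold. Put

$$\lambda_k=\min\big(\{T_k^2\}\cup\{2^{-p}l_p:T_k\le4^{-p}l_p\}\big),\qquad r_k=\lceil\lambda_k^{1/N}\rceil.$$

Then $T_k\le\lambda_k\le T_k^2$, and

$$\sum_k\frac{T_k}{\lambda_k}\le\sum_k\frac1{T_k}+\sum_p\frac{2^p}{l_p}\sum_{k:\,T_k\le4^{-p}l_p}T_k\le\sum_k2^{-k}+\sum_p2^{1-p}<\infty.$$

So (S1) holds.

Write $T_*=T_{k_0}$. The digits of coordinate $\iota_{k_0}$ at depths $3T_*-1$ and $3T_*$ belong to no level. Give label $2$ to a site $\mathbf i$ that is flagged at no level if both these digits equal $1$ at $\mathbf i+(1,0,\dots,0)$. Give label $0$ to the other unflagged sites. By Proposition 5.1, Assumptions 2 and 3 hold. The rule that reads these two digits errs only at flagged sites, so $L^*_{\mathbf n}\le\epsilon$ by (5.4). Also, $\mathbb P\{Y=2\}\ge1/4-\epsilon$.

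*Reduction to $\bar\eta_b$.* Let $\mathcal D_{\mathbf n}$ be the set of $x$ such that $|\widehat\eta_b(x)-\bar\eta_b(x)|>1/20$ for some admissible $b$. Lemma 3.3(b) at $b=\widehat{\mathbf n}^{-1/D}$ and Lemma 3.2 with $A=2^D$ give $\mathbb E\mu(\mathcal D_{\mathbf n})\to0$. Hence, along a deterministic subsequence of $(\mathbf n_p)$,

$$\mu(\mathcal D_{\mathbf n})\to0\quad\text{with probability one.}\tag{7.7}$$

*Small bandwidths.* Let $\mathbf n=\mathbf n_p$ and let $b\le2^{-T_*}$ be admissible. Choose $k\ge k_0$ with $2^{-2T_k}\le b\le2^{-T_k}$. Admissibility gives

$$T_k\le D^{-1}\log_2\widehat{\mathbf n}_p\le4^{-p}l_p.$$

Therefore $2r_k\le4(2^{-p}l_p)^{1/N}\le12\cdot2^{-p/N}\rho_{\mathbf n}\le\rho_{\mathbf n}$ for large $p$, whatever $b$ is. By Proposition 6.1, the rule predicts $1$ on a set of measure at least $2^{-N-6}-\mu(\mathcal D_{\mathbf n})$. Thus

$$L_{\mathbf n}(b)\ge2^{-N-6}-\epsilon-\mu(\mathcal D_{\mathbf n}).\tag{7.8}$$

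*Large bandwidths.* Let $b>2^{-T_*}$. Changing the two digits that separate classes $0$ and $2$ leaves the density of $\mathbb P_E$ unchanged. It changes the exponent in (6.1) by at most $3\cdot2^{-3T_*}/b^2\le3\cdot2^{-T_*}$. Hence $\bar\eta_{b,0}\ge2\bar\eta_{b,2}$ everywhere. Since the three components sum to one,

$$\max(\bar\eta_{b,0},\bar\eta_{b,1})\ge\bar\eta_{b,2}+1/6.$$

Outside $\mathcal D_{\mathbf n}$ the rule never predicts $2$, so $L_{\mathbf n}(b)\ge1/4-\epsilon-\mu(\mathcal D_{\mathbf n})$.

Thus (7.8) holds for all admissible $b$ simultaneously, and (7.7) completes the proof. □

### 7.3 Proof of Theorem 4.3

Again assume $\epsilon\le2^{-N-7}$. We choose levels $k_0<k_1<\cdots$ inductively, all with their zone in coordinate $1$. Given $k_p$, with $T=T_{k_p}$, put $r_{k_p}=\lceil T^{2/N}\rceil$. Choose $\mathbf n_p$ with all coordinates at least $p$, such that

$$\rho_{\mathbf n_p}\ge2r_{k_p}\qquad\text{and}\qquad b_{\mathbf n_p}\le2^{-T}.$$

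Put $t_{k_p}=\lfloor\log_2(1/b_{\mathbf n_p})\rfloor$. Then choose $k_{p+1}$ with $T_{k_{p+1}}/4>t_{k_p}+2T$. Conditions (S1)–(S3) hold.

Give label $0$ to every site that is flagged at no level. Assumptions 2 and 3 follow from Proposition 5.1, and $L_{\mathbf n}^*\le\epsilon$ by (5.4). Proposition 6.1 applies to $b_{\mathbf n_p}$ at level $k_p$, so (7.8) holds for this bandwidth. The argument for (7.7) is unchanged, and the theorem follows. □

## References

[1] C. Abraham, G. Biau, B. Cadre, On the kernel rule for function classification, Ann. Inst. Statist. Math. 58 (2006) 619–633.

[2] A. Andoni, P. Indyk, Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions, in: Proc. 47th IEEE Symposium on Foundations of Computer Science, 2006, pp. 459–468.

[3] G. Biroli, M. Mézard, Kernel density estimators in large dimensions, arXiv:2408.05807, 2024.

[4] R.C. Bradley, A caution on mixing conditions for random fields, Statist. Probab. Lett. 8 (1989) 489–491.

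[5] F. Cérou, A. Guyader, Nearest neighbor classification in infinite dimension, ESAIM Probab. Stat. 10 (2006) 340–355.

[6] B. Collins, S. Kumari, V.G. Pestov, Universal consistency of the k-NN rule in metric spaces and Nagata dimension, arXiv:2003.00894, 2020.

[7] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, New York, 1996.

[8] L. Devroye, A. Krzyżak, An equivalence theorem for $L_1$ convergence of the kernel regression estimate, J. Statist. Plann. Inference 23 (1989) 71–82.

[9] L. Györfi, V.G. Pestov, H. Walk, R. Weiss, On k-nearest-neighbor regression in metric spaces, arXiv:2610.41896, 2026.

[10] A. Shamir, How to share a secret, Comm. ACM 22 (1979) 612–613. (The parity checks of Section 5 are an additive form of secret sharing.)

[11] S.Y. Hong, O. Linton, Asymptotic properties of a Nadaraya–Watson type estimator for regression functions of infinite order, arXiv:1604.06380, 2016.

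[12] S. Janson, Large deviations for sums of partly dependent random variables, Random Structures Algorithms 24 (2004) 234–248.

[13] E. Levina, P.J. Bickel, Texture synthesis and nonparametric resampling of random fields, Ann. Statist. 34 (2006) 1751–1773.

[14] O. Linton, A. Sancetta, Consistent estimation of a general nonparametric regression function in time series, J. Econometrics 152 (2009) 70–78.

[15] D. Preiss, Invalid Vitali theorems, in: Abstracta, 7th Winter School on Abstract Analysis, Czechoslovak Academy of Sciences, 1979, pp. 58–60.

[16] D. Slepian, J.K. Wolf, Noiseless coding of correlated information sources, IEEE Trans. Inform. Theory 19 (1973) 471–480.

[17] A. Younso, On the consistency of a new kernel rule for spatially dependent data, Statist. Probab. Lett. 131 (2017) 64–71.

[18] A. Younso, Z. Kanaya, N. Azhari, Strong consistency of a kernel-based rule for spatially dependent data, Arab J. Math. Sci. 26 (2020) 211–225.
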